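# Learning Conditional Random Fields Is Equivalent to Approximate Counting

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether a conditional random field can be trained without approximating its partition function when the data come from the model itself. For binary labels with arbitrary unary terms and any fixed finite set of potentials, we give a complete answer. A polynomial-time learner in total variation exists if and only if the partition function has a fully polynomial randomised approximation scheme. This holds with four input features, and even if the learner may use label interactions of any fixed order. In particular, learning attractive pairwise models, for which prediction is a minimum cut problem, is equivalent to approximately counting independent sets in bipartite graphs. We also treat label ranking, clustering and prediction with a reject option.

## 1 Introduction

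We study the computational cost of training conditional random fields (CRFs; Lafferty et al., 2001). Let $\mathcal Y\subseteq\{0,1\}^n$ be a nonempty set of outputs, with $n\ge2$. Let $\psi:\mathcal Y\to[-1,1]^D$ be a feature map whose first $n$ coordinates are the bits of $y$. For $\theta$ in $\Theta=\mathbb R^n\times\mathbb R_{\ge0}^{D-n}$, put

$$P_\theta(y)=\frac{\exp\langle\theta,\psi(y)\rangle}{Z(\theta)},\qquad Z(\theta)=\sum_{y\in\mathcal Y}\exp\langle\theta,\psi(y)\rangle .$$

The sign constraint lets us describe attractive models. A feature with unconstrained sign is listed together with its negative. A CRF is a $D\times d$ matrix $W$ with columns in $\Theta$, and it labels an input $x\in[0,1]^d$ by drawing $y\sim P_{Wx}$. From such examples we want to find weights that reproduce the conditional distributions in total variation.

Polynomially many examples suffice, and training is efficient whenever $Z$ can be approximated (Appendix A). Much work aims to do without $Z$, including pseudo-likelihood (Besag, 1975) and other local estimators (Abbeel et al., 2006; Bradley & Guestrin, 2012). Such methods learn Ising models in polynomial time when the total interaction at each site is bounded (Klivans & Meka, 2017; Daskalakis et al., 2025), although approximating $Z$ can then be NP-hard (Sly & Sun, 2012). Their guarantees deteriorate when interactions are strong. This leaves the question of which families of CRFs can be learned in time polynomial in the magnitude of the weights.

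The closest hardness results concern a learner that receives only the mean of the sufficient statistics. Recovering parameters from this mean is as hard as approximate counting (Bresler et al., 2014; Singh & Vishnoi, 2014; Montanari, 2015). These reductions do not supply examples, and producing examples appears to require solving the counting problem first. Sontag et al. (2010) show that deciding whether a structured training set is separable is NP-hard. Their result does not apply to models with tractable prediction. Risteski and Vuong (2026) prove cryptographic hardness of learning a *sampler* for Ising models whose weights are easy to learn. We know of no earlier equivalence between approximate counting and learning weights from well-specified examples.

### 1.1 Our Contributions

We prove such an equivalence. Specifically,

- we show that a weak comparison procedure for partition functions, called a selector, suffices for approximate counting (Section 2);
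- we build a selector from a learner, using examples that can be simulated without knowing the CRF that generates them (Section 3);
- we deduce the equivalence for every finite set of potentials on binary labels, and determine the complexity of learning CRFs over rankings and clusterings (Section 4).

**Notation:** We write $\mathrm{TV}$ for total variation distance and $\operatorname{osc}_\Omega f=\max_\Omega f-\min_\Omega f$. "Polynomial" means polynomial in the length of the input, the magnitudes of the weights and thresholds, and the inverse of the accuracy. For $Z(\theta)$ this is the usual convention that the factors $e^{\theta_l}$ are written in binary.

## 2 Learning and the Partition Function: Equivalence and Approximations

### 2.1 The Equivalence

A *family* is a set of output spaces $(\mathcal Y,\psi)$. The description of a space allows membership to be tested in polynomial time. It lists the features as rational polynomials in the bits of $y$, with degree bounded throughout the family. A family *has an FPRAS* if a randomised polynomial-time algorithm computes $Z(\theta)$ within a factor $1\pm\epsilon$ with probability at least $3/4$.

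**Definition 2.1** *A* learner of order $k$ *receives a space, numbers $d,B,\epsilon$, and independent examples $(x,y)$. The inputs follow an arbitrary distribution on rational points of $[0,1]^d$ of a given bit length. The labels satisfy $y\sim P_{Wx}$ for an unknown CRF with entries in $[-B,B]$. In polynomial time the learner outputs $d$ rational polynomials $\hat s_j(y)$ of degree at most $k$. With probability at least $3/4$, these satisfy*

$$\mathbb E_x\,\mathrm{TV}(P_{Wx},\hat P_x)\le\epsilon,\qquad\text{where }\ \hat P_x(y)\propto\exp\Big(\sum_jx_j\hat s_j(y)\Big).$$

*The learner is* proper *if $\hat s_j=\langle\hat w_j,\psi\rangle$ with $\hat w_j\in\Theta$.*

Every proper learner has some fixed order. A learner of higher order may add interactions that are absent from the model, and may ignore the sign constraints.

We call a family *regular* if two conditions hold for each of its spaces. First, some group of affine maps of $\mathbb R^n$ acts transitively on $\mathcal Y$. Second, an element of $\mathcal Y$ can be drawn within total variation $\zeta$ of uniform in time polynomial in the description and $\ln(1/\zeta)$. Hypercubes, permutations and Hamiltonian cycles of complete graphs are examples.

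The next definition expresses that a model can hold several copies of a space and turn them all off at once.

**Definition 2.2** *A family $\mathcal F'$* switches *$\mathcal F$ if, from a space $(\mathcal Y,\psi)\in\mathcal F$ and an integer $r$ in unary, one can compute in polynomial time*

- *a space $(\mathcal Y',\psi')\in\mathcal F'$, with parameter set $\Theta'$, and an output $\bot\in\mathcal Y'$;*
- *an injection $\iota:\mathcal Y^r\to\mathcal Y'\setminus\{\bot\}$ whose coordinates have degree at most two;*
- *vectors $g,\pm v\in\Theta'$ and, for any given $\theta\in\Theta$, a vector $\theta^{(r)}\in\Theta'$, all with polynomially bounded entries.*

*With $\Omega=\iota(\mathcal Y^r)$ and $s_w(z)=\langle w,\psi'(z)-\psi'(\bot)\rangle$, these must satisfy*

1. *$s_g=0$ on $\Omega$, and $s_g\le-1$ outside $\Omega\cup\{\bot\}$;*
2. *$s_v=1$ on $\Omega$;*
3. *$s_{\theta^{(r)}}(\iota(y^1,\dots,y^r))=\sum_i\langle\theta,\psi(y^i)\rangle$.*

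**Theorem 2.1** *(i) A family with an FPRAS has a proper learner.*

*(ii) Let $\mathcal F$ be regular and let $\mathcal F'$ switch $\mathcal F$. If $\mathcal F'$ has a learner of some fixed order, even one that works only for $d=4$, then $\mathcal F$ has an FPRAS.*

Thus learning and counting are equivalent for every regular family that switches itself. Part (i) is standard and is proved in Appendix A. Part (ii) follows from Theorems 2.2 and 3.1.

### 2.2 Approximating the Partition Function with a Selector

**Definition 2.3** *A* selector *receives a space, vectors $\theta_0,\theta_1\in\Theta$, thresholds $c_0,c_1$, positive weights with $p_0+p_1=1$, and an accuracy $\eta>0$. It always returns an index $j\in\{0,1\}$ in polynomial time. Write $\xi_j=\ln Z(\theta_j)-c_j$. Under the promise*

$$p_0\xi_0+p_1\xi_1\le0, \tag{1}$$

*the returned index satisfies $\xi_j\le\eta$ with probability at least $2/3$.*

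Under (1) at least one index is correct, so majority voting makes the error probability exponentially small. A selector need not detect that the promise fails.

The next theorem is a counting analogue of Selman's (1979) result that a selector for satisfiability decides satisfiability. The proof uses self-reducibility (Jerrum et al., 1986) and Knuth's (1975) estimator for the weight of a tree.

**Theorem 2.2** *A family with a selector has an FPRAS.*

**Proof** Fix $\theta$ and write $Z=Z(\theta)$. Let $w(y)=\exp\langle\theta,\psi(y)\rangle$ on $\mathcal Y$, and let $w=0$ elsewhere on $\{0,1\}^n$. For a string $u\in\{0,1\}^i$ with $i\le n$, define

$$V(u)=\sum_{y\in\mathcal Y}w(y)\prod_{l\le i}\frac{\exp(-n\,\mathbf 1[u_l\ne y_l])}{1+e^{-n}} .$$

Then $V(\emptyset)=Z$ and $V(u)=V(u0)+V(u1)$. For $i=n$ we have

$$w(u)\le(1+e^{-n})^nV(u)\le2V(u).$$

Moreover $V(u)=C_uZ(\theta_u)$. Here $\theta_u\in\Theta$ is obtained by adding $n(2u_l-1)$ to coordinate $l$ of $\theta$ for each $l\le i$, and $C_u=e^{-n\sum_lu_l}(1+e^{-n})^{-i}$.

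*Splitting an upper bound.* Suppose we hold a number $b\ge V(u)$. For each $a=1,\dots,n-1$, call the selector on $\theta_{u0},\theta_{u1}$ with $p_0=a/n$ and $\eta=1/(2n)$. As threshold $c_j$, use $\ln(p_jb/C_{uj})$ rounded up by at most $1/(2n)$. The promise holds by Jensen's inequality:

$$\sum_jp_j\xi_j\le\sum_jp_j\ln\frac{V(uj)}{p_jb}\le\ln\frac{V(u)}{b}\le0 .$$

A correct answer $j$ gives $V(uj)\le e^{1/n}p_jb$. Assign the answer $1$ to $a=0$ and the answer $0$ to $a=n$, where the same inequality is trivial. Some $a$ then has answer $1$ while $a+1$ has answer $0$. Put

$$q_0=\frac{a+1}{n+1},\qquad q_1=\frac{n-a}{n+1}.$$

Whatever the answers are, $q_0+q_1=1$ and $q_j\ge1/(n+1)$. If they are correct, then

$$V(uj)\le e^{1/n}(1+1/n)\,q_jb\le e^{2/n}q_jb\qquad(j=0,1). \tag{2}$$

*A random walk.* Given a guess $U$, start with $u=\emptyset$ and $b=U$. At each step compute $q_0,q_1$ as above, append the bit $j$ with probability $q_j$, and replace $b$ by $e^{2/n}q_jb$. Let $q$ denote the product of the probabilities used so far. After $n$ steps return $X=w(u)/q$.

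Let $R(u)$ be the total weight of the outputs with prefix $u$. Since both transition probabilities are positive, $R(u)/q$ is a martingale. Hence $\mathbb EX=Z$ for every guess, however the selector behaves. We also have $X\le(n+1)^nZ$.

Suppose $U\ge Z$. Unless the selector errs on a call satisfying its promise, (2) maintains $V(u)\le b$ throughout the walk. In that case $X\le2e^2U\le15U$. Amplify the selector so that such an error occurs during a walk with probability at most $(\epsilon/2)(n+1)^{-n}$. Then $\mu_U=\mathbb E\min(X,15U)$ satisfies

$$\mu_U\le Z\ \text{ for all }U,\qquad \mu_U\ge(1-\epsilon/2)Z\ \text{ for }U\ge Z.$$

*Removing the guess.* Since $|\ln Z|\le n+D\|\theta\|_\infty$, a polynomial list of powers of two contains some $U\in[Z,2Z]$. By Hoeffding's inequality, polynomially many walks give estimates with $|\hat\mu_U-\mu_U|\le\epsilon U/8$ for the whole list, with probability at least $3/4$. Output

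$$\max_U\,(\hat\mu_U-\epsilon U/8).$$

Every term is at most $Z$. A term with $U\in[Z,2Z]$ is at least $(1-\epsilon/2)Z-\epsilon U/4\ge(1-\epsilon)Z$. $\square$

## 3 Simulation Techniques

We now turn a learner into a selector. We construct a CRF that almost always returns $\bot$ on two particular inputs. To reproduce this behaviour, the learner must give $\Omega$ a penalty that outweighs its partition function on each input. Five further inputs reveal the relative scores within $\Omega$ and a weighted average of the two penalties, but neither penalty separately. The learner must therefore divide the total between the two inputs, and its choice answers the selector's question.

**Theorem 3.1** *Under the hypotheses of Theorem 2.1(ii), $\mathcal F$ has a selector.*

Two lemmas let us pass from closeness of distributions to closeness of scores. In both, $\mathbb E$ denotes the uniform average.

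**Lemma 3.2** *Let $\mathcal Y$ belong to a regular family. Every polynomial $f$ of degree at most $\ell$ on $\mathcal Y^r$ satisfies $\max|f|\le(nr+1)^\ell\,\mathbb E|f|$.*

**Proof** These functions form a space of dimension $m\le(nr+1)^\ell$, which is invariant under a group acting transitively on $\mathcal Y^r$. For an orthonormal basis $f_1,\dots,f_m$, the function $\sum_if_i^2$ does not depend on the basis. It is therefore invariant, and so equals its mean $m$. By Cauchy–Schwarz, $\max|f|^2\le m\,\mathbb Ef^2\le m\max|f|\,\mathbb E|f|$. $\square$

**Lemma 3.3** *Let $\mathcal V$ be a linear space of functions on a finite set $\Lambda$. Suppose it contains the constants and that $\max|f|\le\Delta\,\mathbb E|f|$ for all $f\in\mathcal V$. Let $P\propto e^s$ on $\Lambda$ with $|s|\le1/2$. Let $Q\propto e^{\hat s}$ on a finite superset of $\Lambda$, with $\hat s|_\Lambda-s\in\mathcal V$. If $\mathrm{TV}(P,Q)\le\gamma\le1/(11\Delta)$, then*

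$$\operatorname{osc}_\Lambda(\hat s-s)\le22\gamma\Delta .$$

**Proof** Conditioning $Q$ on $\Lambda$ does not decrease $\sum\min(P,Q)$, so we may assume that $Q$ is supported on $\Lambda$. Put $f=\ln(Q/P)\in\mathcal V$ and $m=\max|f|$. Since $P\ge1/(e|\Lambda|)$, we have $\mathbb E|e^f-1|\le2e\gamma$. Also

$$|e^f-1|\ge1-e^{-|f|}\ge|f|/(1+m).$$

Thus $m\le2e\gamma\Delta(1+m)$. As $2e\gamma\Delta<1/2$, this gives $m\le11\gamma\Delta$. $\square$

**Proof** (of Theorem 3.1) Assume (1). We run the learner with a clock, so the procedure also halts in polynomial time when (1) fails.

*Parameters.* Let $H$ be an integer bounding $|c_j|$ and $n+D\|\theta_j\|_\infty$ for $j=0,1$. Let $\ell\ge1$ bound both the degree of $\psi$ and twice the order of the learner. For a positive integer $T$ chosen below, put

$$r=\Big\lceil\frac{T+2}{\eta}\Big\rceil,\quad A=4rH+T,\quad\delta=\frac1{2A},\quad\Delta=(nr+1)^\ell,\quad\gamma=\frac{\delta}{44\Delta}.$$

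Take the objects of Definition 2.2, with $\mathcal Y'\subseteq\{0,1\}^{n'}$, and identify $\Omega$ with $\mathcal Y^r$. Let $S_j$ be the restriction of $s_{\theta_j^{(r)}}$ to $\Omega$, so that $\sum_\Omega e^{S_j}=Z(\theta_j)^r$.

*The target.* Write $\bar\xi=p_0\xi_0+p_1\xi_1\le0$ and define

$$t_j=-r\ln Z(\theta_j)+r\bar\xi-T\qquad(j=0,1).$$

The reduction does not know $t_0$ or $t_1$. It does know their weighted average

$$\tau=p_0t_0+p_1t_1=-r(p_0c_0+p_1c_1)-T. \tag{3}$$

We have $|t_j|\le3rH+T$ and $|S_j|\le rH$, and hence $\delta|S_j+t_j|\le1/2$.

Obtain some $a\in\mathcal Y$ from the sampler and put $a^*=\iota(a,\dots,a)$. Let $\alpha\in\Theta$ have coordinates $2a_l-1$ for $l\le n$ and zero elsewhere. Then $\langle\alpha,\psi(y)-\psi(a)\rangle$ is minus the Hamming distance from $y$ to $a$. Set

$$u_j=\theta_j^{(r)}+t_jv\quad(j=0,1),\qquad u_2=(T+1)v,$$

$$u_3=(nr+T+1)\big(\alpha^{(r)}-r\langle\alpha,\psi(a)\rangle v\big).$$

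From $|t_j|\le A$ we can compute a polynomial bound $K$ on all $|s_{u_j}|$ over $\mathcal Y'$. Put $L=2K+n'+T$. The target CRF $W$ has the four columns $w_j=u_j+Lg\in\Theta'$. We can likewise compute a polynomial bound $B$ on its entries.

The input distribution is uniform on the seven points below. With each we associate an *ideal law*, which is $P_{Wx}$ conditioned on the listed set.

| Input $x$ | Set | Ideal law |
|---|---|---|
| $(1,0,0,0)$ and $(0,1,0,0)$ | $\{\bot\}$ | point mass |
| $(0,0,1,0)$ | $\Omega$ | uniform |
| $(\delta,0,1,0)$ and $(0,\delta,1,0)$ | $\Omega$ | proportional to $e^{\delta S_0}$ and $e^{\delta S_1}$, respectively |
| $(0,0,0,1)$ | $\{\bot,a^*\}$ | uniform |
| $(\delta p_0,\delta p_1,0,1)$ | $\{\bot,a^*\}$ | $a^*$ has log-odds $\delta\big(p_0S_0(a^*)+p_1S_1(a^*)+\tau\big)$ |

*The ideal laws are within $2e^{-T}$ of the true laws.* Give $\bot$ weight one. The coordinates of each input sum to a number in $[1,2]$. Hence the outputs outside $\Omega\cup\{\bot\}$ have total weight at most $2^{n'}e^{2K-L}\le e^{-T}$. The other discarded outputs are bounded as follows.

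- In the first row, $\Omega$ has weight $e^{t_j}Z(\theta_j)^r=e^{r\bar\xi-T}\le e^{-T}$. This is where (1) is used.
- In the second and third rows, every point of $\Omega$ has weight at least $e^T$, while $\bot$ has weight one.
- In the last two rows, $\Omega\setminus\{a^*\}$ has weight at most $2^{nr}e^{-(nr+T+1)+1/2}\le e^{-T}$.

In each case the discarded weight is at most $2e^{-T}$ times the retained weight.

*Simulating the examples.* The ideal laws involve $t_0,t_1$ only through $\tau$, so the reduction knows them. For the third row we use the fact that a uniform sampler suffices to sample a model with bounded scores (Vembu et al., 2009). In rejection form, we draw a uniform point of $\mathcal Y^r$ and accept it with probability $e^{\delta S_j-1/2}\ge1/e$. Thus every ideal law can be sampled within $e^{-T}$ in polynomial time. Each simulated example is then within $3e^{-T}$ of a true example.

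Run the learner with accuracy $\gamma/14$, and let $N$ be its time bound. Both $N$ and $1/\gamma$ are bounded by polynomials in $T$ and the selector's input parameters. We can therefore choose a logarithmically bounded $T$ with

$$e^T\ge\max(36N,\,4/\gamma).$$

The whole simulated sample is within $1/12$ of a true sample, so the learner succeeds with probability at least $2/3$. On success, at each of the seven inputs, $\hat P_x$ is within $\gamma/2+2e^{-T}\le\gamma$ of the ideal law.

*Reading the answer.* Subtract constants so that $\hat s_j(\bot)=0$ for $j=0,\dots,3$. For $j=0,1$, compute $\hat t_j=\hat s_j(a^*)-S_j(a^*)$. The selector returns the index that maximises $\hat t_j+rc_j$. We show that this index is correct whenever the learner succeeds.

On $\Omega$, the functions $\hat s_j$ and $S_j$ have degree at most $\ell$. Apply Lemmas 3.2 and 3.3 to the second and third rows. Since $22\gamma\Delta=\delta/2$,

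$$\operatorname{osc}_\Omega\hat s_2\le\delta/2,\qquad\operatorname{osc}_\Omega(\hat s_2+\delta\hat s_j-\delta S_j)\le\delta/2\quad(j=0,1).$$

It follows that $\operatorname{osc}_\Omega(\hat s_j-S_j)\le1$, and so $\hat s_j\ge S_j+\hat t_j-1$ on $\Omega$.

In the first row, the learner gives $\bot$ probability at least $1/2$. Hence $\sum_\Omega e^{\hat s_j}\le1$, which implies

$$r\ln Z(\theta_j)+\hat t_j\le1\qquad(j=0,1). \tag{4}$$

Finally, apply Lemma 3.3 to the last two rows. We may take all functions on $\{\bot,a^*\}$ as $\mathcal V$, because $\Delta\ge2$. We obtain

$$|\hat s_3(a^*)|\le\delta/2,\qquad\big|\hat s_3(a^*)+\delta(p_0\hat t_0+p_1\hat t_1-\tau)\big|\le\delta/2 .$$

Thus $p_0\hat t_0+p_1\hat t_1\ge\tau-1$. By (3), the returned index satisfies $\hat t_j+rc_j\ge-T-1$. Together with (4), this gives $r\xi_j\le T+2\le r\eta$. $\square$

The reduction knows the entire target apart from one real number, since $t_0$ determines $t_1$. The theorem therefore remains true if all the other information is given to the learner. Appendix B gives a related result at constant accuracy.

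## 4 Application Settings

We apply Theorem 2.1 to four kinds of output. We use the standard fact that if $\mathrm{NP}=\mathrm{RP}$, then every family has an FPRAS, since approximate counting is possible with an NP oracle (Stockmeyer, 1985).

**Binary labels:** Let $\Gamma$ be a finite set of potentials, each a function from some cube $\{0,1\}^m$ to $\mathbb Q\cap[-1,1]$. The family $\mathcal F_\Gamma$ has output spaces $\{0,1\}^n$. Its features are the bits and all terms $f(y_{i_1},\dots,y_{i_m})$ with $f\in\Gamma$, where indices may repeat. This covers factor graph models for multi-label classification and binary segmentation.

**Theorem 4.1** *For every $\Gamma$, the following are equivalent:*

1. *$\mathcal F_\Gamma$ has a proper learner;*
2. *$\mathcal F_\Gamma$ has a learner of some fixed order for $d=4$;*
3. *$\mathcal F_\Gamma$ has an FPRAS.*

**Proof** If every potential is affine, then $Z$ factorises and all three statements hold. Otherwise some $f\in\Gamma$ has a nonzero mixed second difference. Fixing all but two of its arguments then gives a function $\beta z_1z_2+\text{(affine)}$ with $\beta\ne0$.

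Bit flips act transitively on the cube, so $\mathcal F_\Gamma$ is regular. It remains to show that it switches itself. Use $nr$ bits $z_i$, one flag bit, and two bits with prescribed values $0$ and $1$. The last two supply the fixed arguments of $f$. Let $\sigma$ be the flag if $\beta>0$, and its complement if $\beta<0$.

When the prescribed values hold, $-z_i(1-\sigma)$ equals $1/|\beta|$ times a feature, plus an affine function. Let $g$ represent the sum of these expressions over $i$, together with a polynomially large unary penalty for each violated prescribed value.

Let $\iota$ write the $r$ outputs into $z$ and set $\sigma=1$. Let $\bot$ have $z=0$ and $\sigma=0$. Both use the prescribed values. Take $v$ with $s_v=\sigma$. Let $\theta^{(r)}$ place a copy of $\theta$ on each block and add $r\langle\theta,\psi(0)\rangle v$. The three conditions of Definition 2.2 hold by construction. $\square$

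Let #BIS denote the problem of counting independent sets in a bipartite graph. It represents a large class of approximate counting problems (Dyer et al., 2004) and, to our knowledge, no FPRAS for it has been found. The ferromagnetic Ising model with arbitrary local fields has an FPRAS if and only if #BIS does (Goldberg & Jerrum, 2007). Taking $\Gamma=\{y_1y_2\}$ gives the following.

**Corollary 4.2** *Attractive pairwise CRFs have a learner, proper or of any fixed order $k\ge2$, if and only if #BIS has an FPRAS.*

For these models, prediction is a minimum cut problem (Greig et al., 1989), and max-margin training takes polynomial time (Taskar et al., 2004). So unless #BIS has an FPRAS, efficient prediction does not imply efficient learning of probabilities, even from well-specified data.

For general $\Gamma$, the sign of $\beta$ gives the familiar cases of approximate counting (cf. Bulatov et al., 2013). If some restriction has $\beta<0$, the model expresses large multiples of $\sum_iy_i-2\sum_{\{i,j\}\in E}y_iy_j$. Approximating $Z$ then reveals the size of a maximum independent set, so a learner exists if and only if $\mathrm{NP}=\mathrm{RP}$. If some restriction has $\beta>0$, the model expresses attractive pairwise scores. Consequently, *unless #BIS has an FPRAS, $\mathcal F_\Gamma$ is learnable exactly when all its potentials are affine*, that is, when the labels are conditionally independent.

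**Label ranking:** Encode a linear order by the bits $[a\prec b]$, and use these bits as features. We show that this family switches $\mathcal F_\Gamma$ for $\Gamma=\{\pm y_1y_2\}$. It suffices to give an injection $\pi$ from $\{0,1\}^m$ into the outputs with three properties:

- the bits of $\pi(z)$ are quadratic in $z$;
- every $z_i$ and $z_iz_j$ is affine in the bits of $\pi(z)$;
- some nonnegative, integer-valued affine penalty vanishes exactly on the image of $\pi$.

Given $\pi$, compose it with the affine map $\iota$ in the proof of Theorem 4.1. Rewrite $g$, $v$ and $\theta^{(r)}$ as affine scores, and subtract a polynomially large multiple of the penalty from $g$.

We use the embedding of Maksimenko (2017), with items $a_i,b_i$ for $i\le m$. The order $\pi(z)$ begins with the $a_i$ having $z_i=1$. It continues with the pairs $b_i,a_i$ having $z_i=0$, and ends with the $b_i$ having $z_i=1$. Each group is listed by decreasing index. Then $[a_i\prec b_i]=z_i$, and for $i<j$,

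$$[b_i\prec a_j]=0,\qquad[a_i\prec b_j]=z_i+z_j-z_iz_j,$$

$$[a_i\prec a_j]=z_i(1-z_j),\qquad[b_i\prec b_j]=z_j(1-z_i).$$

This gives the first two properties. The penalty is the sum, over $i<j$, of the three terms

$$[b_i\prec a_j],\qquad[a_i\prec b_i]+[b_i\prec b_j]-[a_i\prec b_j],\qquad[a_i\prec a_j]+[a_j\prec b_j]-[a_i\prec b_j].$$

They are nonnegative by transitivity and vanish on the image. Conversely, suppose they all vanish, and set $z_i=[a_i\prec b_i]$. If $z_i=1$ or $z_j=1$, the last two equations force $a_i\prec b_j$. If $z_i=z_j=0$, then $b_j\prec a_j\prec b_i\prec a_i$. In both cases the equations determine the remaining bits, so the order is $\pi(z)$.

**Clustering:** Encode a partition by the bits $[a\sim b]$, again used as features. Take items $1,\dots,m$ and two anchors $o_0,o_1$ in different clusters. Let $\pi(z)$ place item $i$ with $o_{z_i}$. Then $[i\sim o_1]=z_i$ and $[i\sim j]=1-z_i-z_j+2z_iz_j$. The penalty

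$$[o_0\sim o_1]+\sum_i\big(1+[o_0\sim o_1]-[i\sim o_0]-[i\sim o_1]\big)$$

has nonnegative terms and vanishes exactly on the image. The three properties hold, and Theorem 2.1 gives the following.

**Corollary 4.3** *For every fixed $k\ge1$, CRFs over rankings have a learner of order $k$ if and only if $\mathrm{NP}=\mathrm{RP}$. The same holds for CRFs over clusterings.*

**Prediction with a reject option:** Let $\mathcal F$ be any regular family, such as Hamiltonian cycles or perfect matchings of complete graphs with edge features. Consider a predictor that returns either a tuple in $\mathcal Y^r$ or a rejection $\bot$. Each component has its own features, which vanish at $\bot$, and one extra bit indicates acceptance.

This family switches $\mathcal F$, with $g=0$. Its partition functions have the form $1+e^t\prod_iZ(\theta_i)$. By both parts of Theorem 2.1, it has a learner if and only if $\mathcal F$ has an FPRAS.

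## 5 Conclusions and Future Work

For every finite set of potentials on binary labels, learning a CRF in polynomial time is equivalent to approximating its partition function. The reduction never samples from a difficult distribution. It extracts information from the learner's obligation to keep unobserved outputs improbable.

The result has two restrictions. First, the target has polynomially large weights. The positive results for bounded interactions show that some such assumption is needed. Second, the learner's score must be linear in the input, as it is in a CRF. We prove nothing about scores that are nonlinear in the input, which could fit the seven inputs separately. It also remains to determine whether Corollary 4.2 holds at constant accuracy, and whether it holds for fully parameterised attractive models without inputs.

## References

Abbeel, P., Koller, D., & Ng, A. Y. (2006). Learning factor graphs in polynomial time and sample complexity. *JMLR*, 7.

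Besag, J. (1975). Statistical analysis of non-lattice data. *The Statistician*, 24.

Bradley, J. K., & Guestrin, C. (2012). Sample complexity of composite likelihood. *AISTATS*.

Bresler, G., Gamarnik, D., & Shah, D. (2014). Hardness of parameter estimation in graphical models. *NIPS*.

Bulatov, A., Dyer, M., Goldberg, L. A., Jerrum, M., & McQuillan, C. (2013). The expressibility of functions on the Boolean domain, with applications to counting CSPs. *JACM*, 60.

Daskalakis, C., Kandiros, V., & Yao, R. (2025). Estimating Ising models in total variation distance. arXiv:2511.21008.

Dyer, M., Goldberg, L. A., Greenhill, C., & Jerrum, M. (2004). The relative complexity of approximate counting problems. *Algorithmica*, 38.

Goldberg, L. A., & Jerrum, M. (2007). The complexity of ferromagnetic Ising with local fields. *Combinatorics, Probability and Computing*, 16.

Greig, D., Porteous, B., & Seheult, A. (1989). Exact maximum a posteriori estimation for binary images. *JRSS B*, 51.

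Jerrum, M., Valiant, L., & Vazirani, V. (1986). Random generation of combinatorial structures from a uniform distribution. *Theoretical Computer Science*, 43.

Klivans, A., & Meka, R. (2017). Learning graphical models using multiplicative weights. *FOCS*.

Knuth, D. E. (1975). Estimating the efficiency of backtrack programs. *Mathematics of Computation*, 29.

Lafferty, J., McCallum, A., & Pereira, F. (2001). Conditional random fields: Probabilistic models for segmenting and labeling sequence data. *ICML*.

Maksimenko, A. (2017). Boolean quadric polytopes are faces of linear ordering polytopes. *Siberian Electronic Mathematical Reports*, 14.

Montanari, A. (2015). Computational implications of reducing data to sufficient statistics. *Electronic Journal of Statistics*, 9.

Risteski, A., & Vuong, T.-D. (2026). A computational phase transition for learning-to-sample from Ising models. arXiv:2605.24752.

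Selman, A. (1979). P-selective sets, tally languages, and the behavior of polynomial time reducibilities on NP. *Mathematical Systems Theory*, 13.

Singh, M., & Vishnoi, N. (2014). Entropy, optimization and counting. *STOC*.

Sly, A., & Sun, N. (2012). The computational hardness of counting in two-spin models on d-regular graphs. *FOCS*.

Sontag, D., Meshi, O., Jaakkola, T., & Globerson, A. (2010). More data means less inference: A pseudo-max approach to structured learning. *NIPS*.

Stockmeyer, L. (1985). On approximation algorithms for #P. *SIAM Journal on Computing*, 14.

Taskar, B., Chatalbashev, V., & Koller, D. (2004). Learning associative Markov networks. *ICML*.

Vembu, S., Gärtner, T., & Boley, M. (2009). Probabilistic structured predictors. *UAI*. arXiv:1205.2610.

Zinkevich, M. (2003). Online convex programming and generalized infinitesimal gradient ascent. *ICML*.

## A Learning with an Approximate Partition Function

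We use the following guarantee (Zinkevich, 2003). On a convex set of diameter $R$, against $m$ linear losses with gradient norms at most $G$, projected online gradient descent has regret $O(RG\sqrt m)$.

**Proof** (of Theorem 2.1(i)) The loss $\ln Z(Wx)-\langle Wx,\psi(y)\rangle$ is convex in $W$. Its gradient is $(\nabla\ln Z(Wx)-\psi(y))x^\top$.

Each diagonal second derivative of $\ln Z$ is the variance of a feature, and so is at most one. A forward difference with step $h$ therefore approximates the corresponding first derivative within $h/2$, and it stays in $\Theta$. Evaluate it using the FPRAS with accuracy $h^2$, amplify by medians, and clip the result to $[-1,1]$. For any $\zeta>0$, this estimates each coordinate of $\nabla\ln Z$ with expected absolute error at most $\zeta$, in time polynomial in $1/\zeta$.

Run online gradient descent on $m$ examples with these estimated gradients. The admissible matrices with entries in $[-B,B]$ form a box of diameter at most $2B\sqrt{Dd}$. The estimated gradients have norm at most $2\sqrt{Dd}$. Replacing them by the true gradients adds at most $2BDd\zeta$ per step to the expected regret against the target. By convexity, the average iterate $\hat W$ has expected excess loss

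$$\mathbb E\,\mathbb E_x\,\mathrm{KL}(P_{Wx}\,\|\,P_{\hat Wx})=O\big(BDd\,(m^{-1/2}+\zeta)\big).$$

Choose polynomial $m$ and $1/\zeta$ to make this at most $\epsilon^2/2$. By Markov's inequality, the mean divergence is at most $2\epsilon^2$ with probability at least $3/4$. Pinsker's and Jensen's inequalities then give $\mathbb E_x\mathrm{TV}(P_{Wx},P_{\hat Wx})\le\epsilon$. $\square$

With exact gradients, the same argument gives polynomial sample complexity for every family. The obstruction in Theorem 2.1(ii) is therefore computational.

## B Estimating a Single Parameter

If the learner must keep the known weights fixed, then constant accuracy suffices, and neither inputs nor regularity are needed.

**Proposition B.1** *Let $\mathcal F'$ switch $\mathcal F$. Suppose a polynomial-time algorithm receives a space of $\mathcal F'$, vectors $b_j,\pm v_j\in\Theta'$ for $j=0,1$, a bound $B$, and independent samples from*

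$$Q_t=P_{b_0+tv_0}\times P_{b_1+tv_1},\qquad|t|\le B.$$

*Suppose that with probability at least $3/4$ it returns $\hat t$ with $\mathrm{TV}(Q_t,Q_{\hat t})\le0.99$. Then $\mathcal F$ has an FPRAS.*

**Proof** By Theorem 2.2 it suffices to build a selector. Use the columns $w_0,w_1$ of Section 3, now with $r=\lceil(T+6)/\eta\rceil$ and with $K$ bounding only $|s_{u_0}|$ and $|s_{u_1}|$. Put

$$b_j=\theta_j^{(r)}-(rc_j+T)v+Lg,\qquad v_0=p_1v,\qquad v_1=-p_0v.$$

For $t=r(\xi_1-\xi_0)$ we have $b_j+tv_j=w_j$ and $|t|\le4rH$. Under (1), it follows that $Q_t(\bot,\bot)\ge1-4e^{-T}$.

Choose $T$ with $e^T\ge800N$, where $N$ is the algorithm's time bound, and supply only copies of $(\bot,\bot)$. With probability at least $2/3$, the output satisfies

$$Q_{\hat t}(\bot,\bot)\ge0.01-4e^{-T}>e^{-6}.$$

Return $j=0$ if $\hat t\ge0$, and $j=1$ otherwise. In factor $j$ of $Q_{\hat t}$, the weight of $\Omega$ relative to $\bot$ is at least $e^{r\xi_j-T}$ by the choice of $j$. It is at most $e^6$ by the last display. Hence $r\xi_j\le T+6\le r\eta$. $\square$
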